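\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Price Coordination of Exponential-Weights Learners in Generic Concave Games with Coupled Constraints via Path Tracing}
\author{Claude}
\date{Autonomous unpublished manuscript}

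\begin{document}
\maketitle

\begin{abstract}
We consider agents who play a smooth concave game on simplices, share resources under affine constraints, and learn by exponential weights from noisy gradients. Convergence guarantees for coordinating such agents by resource prices have rested on monotonicity or variational stability. We show that generically no condition of this kind is needed. We construct one price rule that does not know the utilities and observes only a noisy reading of the total load of one resource. For every such game and almost every bilinear perturbation of it, in particular for almost every finite game, actions and prices converge almost surely to a generalized Nash equilibrium and its multiplier, from every initial score. This holds even with a single price and an unstable equilibrium. The coordinator must know the agents' common vanishing step sizes and the constraints, which must be strictly feasible and in general position. An example shows that ``almost every'' cannot be replaced by ``every'', whatever the price rule. The rule uses exhaustive search and is not efficient.
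\end{abstract}

\section{Introduction}
Selfish agents compete for scarce resources in demand response, vehicle charging and congestion control \cite{Paccagnan,Chandak}. In a common design, each agent runs a no-regret algorithm on its own payoff, while a coordinator who sees only aggregate consumption broadcasts one price per resource. Tampubolon and Boche \cite{TB} study this scheme for mirror ascent. They obtain convergence to a generalized Nash equilibrium under a variational stability condition.

Conditions of this kind ensure that the agents do not drift away from equilibrium, so that prices only have to enforce the capacities. They fail on open sets of games, in which every equilibrium is unstable for the learning dynamics. It is not clear that prices can help there. A price moves the agents' scores along one fixed direction, however many directions are unstable.

In this work we show that prices nevertheless suffice. Let the agents use exponential weights, that is, mirror ascent with the logit map, with a common polynomially vanishing step size and bounded unbiased noise. Let the constraints be strictly feasible and in general position. We give a price rule that depends only on the constraints and the step sizes, and that reads one noisy scalar per round. For every smooth concave game on a product of simplices and almost every bilinear perturbation of it, the last iterate converges almost surely to a variational generalized Nash equilibrium (Theorem~\ref{thm:main}). In particular, in almost every finite game, one nonnegative toll that tends to zero leads the learners to a Nash equilibrium of the original game (Corollary~\ref{cor:finite}). The exceptional set cannot be removed (Proposition~\ref{prop:counter}).

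The idea is to make the population trace a homotopy. Very high prices make one action profile dominant. Lowering them produces a connected set of equilibria of priced games that ends at a solution. These equilibria may be unstable, so the coordinator has to balance the population on them as it moves. Three difficulties arise.
\begin{enumerate}
\item The route may contain points whose linearization cannot be stabilized by prices. We cross them along connecting orbits.
\item Supports change along the route, and an entering action may have an unobservably small weight. We give a feedback that performs such a pivot without knowing this weight.
\item The coordinator sees neither the actions nor the game. We recover the actions from the response of the load to small price changes. A test of convergence that does not use the utilities then allows a search over controllers.
\end{enumerate}
The result concerns what prices can achieve in the limit. We do not bound the duration of the search, and capacities may be exceeded on the way. Also, our coordinator must know the constraint matrix, which that of \cite{TB} need not.

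\subsubsection*{Relation to Prior Works}
Convergence of mirror ascent under variational stability is due to \cite{MZ}, and \cite{TB} adds coupled constraints. The price schemes of \cite{Paccagnan} assume monotonicity. The closest result in terms of information is \cite{Chandak}, where a manager who does not know the utilities steers noisy gradient learners using only the constraint violation. It assumes strong monotonicity.

In general games, uncoupled dynamics of fixed order cannot always reach a Nash equilibrium \cite{HM}, and regularized learning makes no mixed equilibrium asymptotically stable \cite{Vlatakis}. One remedy is to change the learners. Regret testing converges in generic finite games \cite{GL}. Higher-order learning tailored to the game stabilizes a mixed equilibrium locally, sometimes through a single player \cite{TS}; that work uses the same stabilizability test as we do. Another remedy is to use payments that can be set separately for agents and actions, while observing their play \cite{ZhangSteer,ZhangPay,Canyakmaz}. We keep the learners and use only the resource prices. The controllability results of \cite{ZDD} allow few inputs. They concern a known game, and require a neutralizing control or periodic free motion. To our knowledge, no earlier work obtains global convergence through resource prices in generic games.

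Several ideas are borrowed. Following equilibria from a game with dominant actions is the method of Govindan and Wilson \cite{GW}. Steering along a family of steady states appears in \cite{CT}, and tracking unstable branches by feedback in \cite{SK}. Searching a countable family of controllers goes back to M{\aa}rtensson \cite{Martensson}, and low-gain integral control to Davison \cite{Davison}. The passage to continuous time follows the approach of \cite{Benaim}.

\subsubsection*{Basic Notations}
We write $\norm{\cdot}$ for the Euclidean norm and $\Pi_Z$ for the projection onto $Z$. Inequalities and minima of vectors are entrywise. A matrix $G$ is Hurwitz if its eigenvalues have negative real parts. In that case there is an inner product, with \emph{adapted norm} $|\cdot|$, in which $\inn{z}{Gz}\le-2c|z|^2$ for some $c>0$.

A \emph{hidden mode} of a pair $(G,B)$ is a number $\mu\in\mathbb{C}$ such that $w^TG=\mu w^T$ and $w^TB=0$ for some $w\ne0$. We use two consequences of pole placement \cite{Sontag}. If no hidden mode has $\re\mu\ge0$, then $G+BK$ is Hurwitz for some $K$, and the pair is called \emph{stabilizable}. If no hidden mode has $\re\mu=0$, then some $G+BK$ has no eigenvalue on the imaginary axis.

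\section{Model Descriptions}
Player $i\in[N]$ chooses $x^{(i)}$ from the probability simplex $\X_i\subset\real^{D_i}$, where $D_i\ge2$. This may be a mixed strategy, a split of a demand, or, for $D_i=2$, a point of an interval. The set $\X=\prod_i\X_i$ has $L=\prod_iD_i$ vertices. The index $k$ runs over all coordinates of $x\in\X$, and each coordinate belongs to one player.

\begin{assum}\label{as:game}
Each utility $u_i$ is $C^\infty$ near $\X$ and concave in $x^{(i)}$ on $\X$.
\end{assum}

Put $v=(\nabla_{x^{(i)}}u_i)_i$. For a family $\omega$ of vectors $\omega_i$ and matrices $\omega_{ij}$, the \emph{bilinear perturbation} of $u$ is
\begin{equation*}
u_i^\omega(x)=u_i(x)+\Big\langle x^{(i)},\,\omega_i+\sum_{j\ne i}\omega_{ij}x^{(j)}\Big\rangle .
\end{equation*}
It again satisfies Assumption~\ref{as:game}. ``Almost every $\omega$'' refers to Lebesgue measure.

There are $M\ge1$ resources, and the feasible set is $\mathcal{Q}=\{x\in\X:Ax\le b\}$. The first row of $A$ is $a^T$.

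\begin{assum}\label{as:con}\leavevmode
\begin{enumerate}
\item Some $\bar x\in\X$ satisfies $A\bar x<b$.
\item For each $x\in\X$, the rows $m$ with $(Ax)_m=b_m$ are linearly independent on the tangent space of the smallest face of $\X$ containing $x$.
\item The load $\inn{a}{\cdot}$ takes distinct values at the vertices of $\X$.
\end{enumerate}
\end{assum}

Item 3 excludes finitely many hyperplanes of vectors $a$. Given $A$, item 2 holds for all $b$ outside finitely many hyperplanes. By item 3, the entries of $a$ that belong to one player are distinct. After changing the units of resources $2,\dots,M$, we may assume that the same holds for $A^T\one$.

For a price vector $\lambda$ and a coordinate $k$ of player $i$, let
\begin{equation*}
\pi(x,\lambda)=v(x)-A^T\lambda,\qquad g_k=\pi_k-\inn{x^{(i)}}{\pi^{(i)}}.
\end{equation*}
The Nash equilibria of the priced games form the set
\begin{equation*}
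\E=\{(x,\lambda)\in\X\times\real^M_{\ge0}: g(x,\lambda)\le0\},
\end{equation*}
on which $x_kg_k=0$ for all $k$. Our target is
\begin{equation*}
\SOL=\{(x,\lambda)\in\E:\min(\lambda,b-Ax)=0\}.
\end{equation*}
If $(x_*,\lambda_*)\in\SOL$ and $x\in\mathcal{Q}$, then
\begin{equation*}
\inn{v(x_*)}{x-x_*}\le\inn{\lambda_*}{Ax-b}\le0 .
\end{equation*}
So $x_*$ solves the variational inequality on $\mathcal{Q}$, and by concavity it is a generalized Nash equilibrium.

\subsubsection*{Mirror Map and Feedback}
Let $\psi^*(y)=\sum_i\log\sum_k\exp y^{(i)}_k$, so that $\Phi=\nabla\psi^*$ is the logit map. The agents follow the update of \cite{TB}, with noise:
\begin{equation}\label{eq:agents}
X_t=\Phi(Y_t),\quad Y_{t+1}=Y_t+\gamma_t\big(\pi(X_t,\lambda_t)+\xi_{t+1}\big).
\end{equation}
After round $t$ the coordinator observes only the \emph{reading} $Z_t=\inn{a}{X_t}+\zeta_{t+1}$.

\begin{assum}\label{as:step}
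The steps $\gamma_t>0$ are deterministic, $\sum_t\gamma_t=\infty$, and $\gamma_t=O(t^{-p})$ for some $p\in(0,1]$. The noise $(\xi_t,\zeta_t)$ is a uniformly bounded martingale difference sequence.
\end{assum}

Round $t$ occupies the interval $[\tau_t,\tau_{t+1})$ of \emph{clock time}, where $\tau_t=\sum_{t'<t}\gamma_{t'}$. We set
\begin{equation*}
\alpha=\frac{p}{9L^2},\qquad \eps(\tau)=(1+\tau)^{-\alpha}.
\end{equation*}

\subsubsection*{Algorithm}
The coordinator groups the rounds into \emph{frames}. Frame $n$ starts at clock time $T_n$, and we put
\begin{equation*}
\eps_n=\eps(T_n),\qquad \delta=\eps_n^2,\qquad h=\eps_n^{3L}.
\end{equation*}
At time $T_n$ the coordinator holds an estimate $\hat x_n\in\X$ and selects a nominal price $\bar\lambda_n\in[0,1/\eps_n]^M$.

\emph{Estimation.} A frame consists of slots $j=0,\dots,L-1$. Each slot is the shortest run of rounds whose clock length is at least $Lh$. In slot $j$ the price is $\bar\lambda_n+(j\delta,0,\dots,0)$. Divide the first $Lh$ time units of the slot into windows $l=0,\dots,L-1$ of length $h$, and let $Z_{j,l}$ be the time average of the readings over window $l$. For $r=0,\dots,L-2$, put
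\begin{equation}\label{eq:cum}
\hat c_{r+1}=\frac{1}{r!(-\delta h)^r}\sum_{j,l=0}^r(-1)^{j+l}\binom rj\binom rl Z_{j,l}.
\end{equation}

To interpret these numbers, let $V$ be a random vertex whose components are drawn independently from the $x^{(i)}$. The first $L-1$ cumulants of $\inn aV$ determine its first $L-1$ moments polynomially. By Assumption~\ref{as:con}.3 and a Vandermonde system, these moments determine the law of $V$. Hence $x=\mathbb{E}V$ is a fixed polynomial function $\Psi$ of the cumulants. The next estimate is $\hat x_{n+1}=\Pi_\X\Psi(\hat c)$.

\emph{Programs.} A \emph{stage} is a pair $(\kappa,\phi)$. The feedback $\kappa:\X\to\real^M_{\ge0}$ is the positive part of a polynomial map, and the guard $\phi:\X\times\real\to\real$ is affine. Both have rational coefficients. A stage begun at time $T$ proposes the price $\kappa(\hat x_n)$ in each frame $n$. It ends at the first $T_n\ge T$ with $\phi(\hat x_n,T_n-T)\ge0$. A \emph{plan} is a finite list of stages, run one after another.

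A \emph{lock} consists of a set $P\subset[M]$, rational matrices $K$ and $E$, a rational initial value of $\vartheta\in\real^M$, and positive rationals $s_0,\nu$. Define the residual
\begin{equation}\label{eq:res}
\rho_m(x,\lambda,s)=\begin{cases}(Ax-b)_m,&m\in P,\\ \lambda_m-s,&m\notin P.\end{cases}
\end{equation}
A lock begun at time $T'$ proposes $K\hat x_n+\vartheta_n$ and updates
\begin{equation*}
\vartheta_{n+1}=\vartheta_n+(T_{n+1}-T_n)E\rho\big(\hat x_n,K\hat x_n+\vartheta_n,s(T_n)\big),
\end{equation*}
where $s(\tau)=s_0e^{-\nu(\tau-T')}+\eps(\tau)$.

A \emph{program} consists of a plan, a lock that follows the plan, and an integer $C_0$. The nominal price $\bar\lambda_n$ is the projection of the current proposal onto $[0,1/\eps_n]^M$. There are countably many programs.

\emph{Test.} A program started at time $T$ has the deadline $(T+2)^2$. For all frames $n'\le n$ that begin after the deadline, it must satisfy
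\begin{equation}\label{eq:test}
\begin{aligned}
\norm{\min(\bar\lambda_n,b-A\hat x_n)}&\le C_0\eps_n,\\
\norm{(\hat x_n,\bar\lambda_n)-(\hat x_{n'},\bar\lambda_{n'})}&\le C_0\eps_{n'}.
\end{aligned}
\end{equation}

\begin{algorithm}
\caption{Mirror ascent with path-tracing prices (MAPP)}
\begin{algorithmic}
\REQUIRE $A$, $b$, $(\gamma_t)$, $p$, any $\hat x_0\in\X$, and a list in which every program occurs infinitely often.
\STATE Start the first program.
\FOR{$n=0,1,2,\dots$}
\STATE Obtain $\bar\lambda_n$ from the running program.
\STATE Broadcast the slot prices; the agents follow \eqref{eq:agents}.
\STATE Compute $\hat x_{n+1}$ from the readings.
\STATE If \eqref{eq:test} fails, abort the program and start the next one at frame $n+1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Variational Description of Priced Equilibria}
\subsection{Homotopy by Means of a Price Floor}
For an integer $\Lambda\ge1$, let $\Sigma$ be the compact set of triples $(x,\lambda,s)$ with $s\in[0,\Lambda]$,
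\begin{equation}\label{eq:floor}
(x,\lambda)\in\E,\qquad \lambda=\Pi_{[s,\Lambda]^M}(\lambda+Ax-b).
\end{equation}
Let $\Sigma_s$ be its slice at the price floor $s$. Let $x^0$ be the vertex at which each player uses the coordinate with the smallest entry of $A^T\one$.

\begin{proposition}\label{prop:floor}
For all sufficiently large $\Lambda$:
\begin{enumerate}
\item At the price $\Lambda\one$, the entry of $\pi$ that a player uses in $x^0$ exceeds that player's other entries by at least $1$ on all of $\X$. Hence $\Sigma_\Lambda=\{(x^0,\Lambda\one)\}$.
\item Every $(x,\lambda)\in\Sigma_0$ has $\lambda<\Lambda\one$ and lies in $\SOL$.
\item For each $s_0\in(0,\Lambda)$, a connected subset of $\Sigma\cap\{s\ge s_0\}$ meets both $\{s=\Lambda\}$ and $\{s=s_0\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Item 1 holds because $v$ is bounded. On $\Sigma_0$, \eqref{eq:floor} gives $\inn{\lambda}{Ax-b}\ge0$. Therefore
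\begin{equation*}
\inn{\lambda}{b-A\bar x}\le\inn{\lambda}{A(x-\bar x)}\le\inn{v(x)}{x-\bar x}.
\end{equation*}
This bounds $\lambda$ independently of $\Lambda$. So the cap is inactive for large $\Lambda$, and item 2 follows.

For item 3 we use Browder's theorem \cite{Browder}: if a continuous self-map of a compact convex set depends continuously on a parameter in a compact interval, then the set of pairs (fixed point, parameter) has a connected subset meeting both ends of the interval. Apply it on $\X\times[0,\Lambda]^M$ to
\begin{equation*}
(x,\lambda)\mapsto\big(\Pi_\X(x+\pi),\,\Pi_{[s,\Lambda]^M}(\lambda+Ax-b)\big).\qedhere
\end{equation*}
\end{proof}

\subsection{Regular Games}
The mean dynamics of \eqref{eq:agents} is the replicator equation
\begin{equation}\label{eq:rep}
\dot x=f(x,\lambda),\qquad f_k=x_kg_k(x,\lambda).
\end{equation}
It leaves each face of $\X$ invariant, and $f=0$ on $\E$.

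Let $e=(x,\lambda)\in\E$, and let $S$ be the support of $x$. Choose one reference coordinate in $S$ for each player. For any other coordinate $k$, let $\Delta_k$ be $\pi_k$ minus the entry of $\pi$ at its owner's reference coordinate. The $d=|S|-N$ non-reference coordinates in $S$ form coordinates $z$ on the face. There \eqref{eq:rep} reads $\dot z=H\Delta_S$, where $\Delta_S$ collects the corresponding $\Delta_k$. The matrix $H$ is block diagonal, with positive definite blocks $\operatorname{diag}(z_i)-z_iz_i^T$. The linearization at $e$ is therefore similar to the pair
\begin{equation*}
G=(\partial_z\Delta_S)H,\qquad B=\partial_\lambda\Delta_S .
\end{equation*}

Hidden modes and stabilizability of $e$ refer to this pair. A \emph{tie} of $e$ is a coordinate $j\notin S$ with $\Delta_j=0$. We call $e$ \emph{good} if it is stabilizable and has no tie. We use the same words for points of $\Sigma$.

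\begin{definition}
A game is \emph{regular} if the following hold for every integer $\Lambda\ge1$.
\begin{itemize}
\item[(R1)] No point of $\Sigma$ has two ties or a hidden mode with $\re\mu=0$.
\item[(R2)] A point of $\Sigma$ with a tie $j$ is stabilizable, and there the derivative of $(\Delta_S,\Delta_j)$ in $(z,\lambda)$ is onto.
\item[(R3)] All but countably many points of $\Sigma$ are good.
\item[(R4)] Every point of $\Sigma_0$ with $\lambda<\Lambda\one$ is good. With $P=\{m:\lambda_m>0\}$, it satisfies $(Ax)_m<b_m$ for $m\notin P$, and the derivative of $(\Delta_S,\rho)$ in $(z,\lambda)$ is invertible.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:generic}
Under Assumptions~\ref{as:game} and~\ref{as:con}, the game $u^\omega$ is regular for almost every $\omega$.
\end{proposition}
\begin{proof}
We use parametric transversality \cite{GP}. If a smooth system of equations on a manifold has a surjective derivative in $\omega$, then for almost every $\omega$ its derivative in the unknowns is onto at every solution. In particular, it has no solution if there are more equations than unknowns, and at most countably many if the numbers agree. We apply this to countably many systems.

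A \emph{cell} is a set of triples $(x,\lambda,s)\in\X\times\real^M\times\real$ obtained by prescribing the support $S$ and, for each $m$, one of the equations
\begin{equation*}
(Ax)_m=b_m,\qquad\lambda_m=s,\qquad\lambda_m=\Lambda .
\end{equation*}
The cells do not depend on $\omega$ and cover $\Sigma$. By Assumption~\ref{as:con}.2, a nonempty cell is a manifold of dimension $d+1$. The points of $\Sigma$ in it solve the $d$ equations $\Delta_S=0$.

Split $G$ into blocks according to the players who use at least two coordinates. For fixed $(x,\lambda)$, the numbers $\Delta_k$ and the off-diagonal blocks $G_{ij}$ depend on $\omega$ affinely and jointly surjectively: first choose the $\omega_{ij}$, then the $\omega_i$. A diagonal block $G_{ii}$ does not depend on $\omega$. It is the product of a negative semidefinite Hessian and a positive definite matrix, so its eigenvalues are real and nonpositive. The first column $\bar a$ of $B$ is constant and has no zero entry.

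We now describe each degeneracy by further unknowns and equations, keeping surjectivity in $\omega$. Its \emph{excess} is the number of further equations minus the number of further unknowns. A tie has excess $1$.

Let $\mu$ be a hidden mode that is positive or not real, with left eigenvector $w$. Then $w^T\bar a=0$. At least two blocks of $w$ are nonzero, since $\mu$ is not an eigenvalue of any $G_{ii}$. So $w_{-i}$, the vector $w$ with block $i$ removed, is nonzero for every $i$. The eigenvector equation in block $i$ is
\begin{equation}\label{eq:eig}
w_{-i}^TG_{-i,i}=w_i^T(\mu-G_{ii}).
\end{equation}

\emph{Case 1: $\mu>0$.} Take $w$ real and of unit length. Then $(\mu,w)$ ranges over a manifold of dimension $1+(d-2)$. The $d$ equations \eqref{eq:eig} are surjective in the off-diagonal blocks. The excess is $1$.

\emph{Case 2: $\mu\notin\real$, and $\re w_{-i}$, $\im w_{-i}$ are independent for every $i$.} Normalize one coordinate of $w$ to $1$. There are $2+2(d-2)$ real unknowns, and the $2d$ real equations \eqref{eq:eig} are surjective. The excess is $2$.

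\emph{Case 3: $\mu\notin\real$, and some $w_{-i}$ is real after scaling $w$.} By \eqref{eq:eig}, $w_i^T=r^T(\mu-G_{ii})^{-1}$ with $r$ real. Moreover $r\ne0$, because $w$ cannot be real. The matrix
\begin{equation*}
\im(\mu-G_{ii})^{-1}=-\im\mu\,\big[(\mu-G_{ii})(\bar\mu-G_{ii})\big]^{-1}
\end{equation*}
is invertible, so $\im w_i\neq0$. For the same reason, the imaginary part of $w^T\bar a=0$ is a nontrivial linear condition on $r$. Its real part involves $w_{-i}$ nontrivially. Hence the admissible unit vectors $(w_{-i},r)$ form a manifold of dimension $d-3$, which depends smoothly on $(x,\mu)$ and not on $\omega$. We keep only the $d$ real equations
\begin{equation*}
w_{-i}^TG_{-i,i}=r^T,\qquad (\im w_i)^TG_{i,-i}=(\im\mu)\,w_{-i}^T,
\end{equation*}
which are surjective. The excess is $1$, and it is $2$ if we require $\re\mu=0$.

Excesses of ties add to each other and to that of a hidden mode. A cell has one more dimension than there are equations $\Delta_S=0$. So, for almost every $\omega$, total excess $2$ or more never occurs, and total excess $1$ occurs at no more than countably many points. Transversality of $\Delta_S=0$ makes $[G\;B]$ onto, which excludes the hidden mode $0$. Transversality of $(\Delta_S,\Delta_j)=0$ gives the rank condition in (R2). This proves (R1)--(R3).

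Setting $s=0$ lowers the dimension of a cell to $d$, so no positive excess occurs there. Requiring in addition both $(Ax)_m=b_m$ and $\lambda_m=0$ leaves dimension $d-1$, hence no solution. Finally, near a point as in (R4), the $d$-dimensional manifold in question is cut out by the $M$ independent equations $\rho=0$. Transversality of $\Delta_S=0$ on it is the asserted invertibility.
\end{proof}

For $k\notin S$, the linearization of \eqref{eq:rep} at $e$ is $\dot x_k=g_kx_k$, and $g_k<0$ unless $k$ is a tie. By this triangular structure, \emph{stabilizability and the rank conditions persist when the unused coordinates that are not ties are added to $z$}, with $\Delta_S$ replaced by the corresponding components of $f$ and $\Delta_j$ by $g_j$.

For a regular game, fix $\Lambda$ as in Proposition~\ref{prop:floor}. By (R4) and the implicit function theorem, each $e_*\in\Sigma_0$ lies on a smooth curve of locally unique zeros of $(f,\rho(\cdot,s))$,
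\begin{equation}\label{eq:curve}
e_*(s)=(x_*(s),\lambda_*(s)),\qquad e_*(0)=e_* .
\end{equation}
For small $s\ge0$ we have $\lambda_*(s)\ge s\one$. By (R4) and \eqref{eq:floor}, every point of $\Sigma_s$ near $e_*$ is such a zero. Compactness now shows that $\Sigma_0$ is finite, and that for small $s$ every point of $\Sigma_s$ lies on one of the curves \eqref{eq:curve}.

\section{Reachability via Price Feedback}
We need a notion of reachability that tolerates errors. Let $0<\eta\le1$. An \emph{$\eta$-execution} of a stage $(\kappa,\phi)$ is a path $x=\Phi(y)$ on an interval $[0,T]$, with $y$ absolutely continuous, such that
\begin{equation*}
\norm{\dot y-\pi(x,\kappa(x))}\le\eta\ \text{ a.e.},\quad \phi(x(\tau),\tau)\le\eta\ \text{ for }\tau<T .
\end{equation*}
It is \emph{complete} if $\phi(x(T),T)\ge-\eta$. Along it,
\begin{equation}\label{eq:pert}
\dot x_k=x_k\big(g_k(x,\kappa(x))+O(\eta)\big).
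\end{equation}
An $\eta$-execution of a plan concatenates executions of an initial segment of its stages, all complete except possibly the last. It is complete if every stage of the plan is completed. Put $\dep(x)=\max_k\log(1/x_k)$.

\begin{definition}
A plan \emph{carries} $U$ into $U'$ if there are $\eta,C>0$ such that every $\eta$-execution with $x(0)\in U$ lasts at most $C(1+\dep x(0))$, and every complete one ends in $U'$. For $x,x'\in\X$, we write $x\leadsto x'$ if, for every neighborhood $U'$ of $x'$, some plan carries some neighborhood of $x$ into $U'$.
\end{definition}

Neighborhoods are relative to $\X$. Executions stay in the relative interior, while $x$ and $x'$ may lie on the boundary.

\begin{proposition}\label{prop:basic}
The relation $\leadsto$ is transitive, and $\{x':x\leadsto x'\}$ is closed. If \eqref{eq:rep} leads from $x$ to $x'$ in finite time under a bounded piecewise continuous price $\lambda(\tau)\ge0$, then $x\leadsto x'$.
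\end{proposition}
\begin{proof}
Closedness is immediate. For transitivity, choose the second plan first, then the first plan, and concatenate them. The time bound persists because $\dep$ grows at most linearly during a plan. For the last claim, approximate the price in $L^1$ by a rational step function. Use one stage per step, with constant $\kappa$ and a guard $\phi=\tau-\text{const}$. Gr\"onwall's inequality for \eqref{eq:pert} on the compact set $\X$ gives the result.
\end{proof}

\subsection{Moving within a Face}
The next statement does not require $e$ itself to be stabilizable.

\begin{proposition}\label{prop:face}
Let $e=(x_e,\lambda_e)\in\E$ have $\lambda_e>0$, no tie, and no hidden mode with $\re\mu=0$. If $e',e''\in\E$ are close enough to $e$ and $e'$ is stabilizable, then $x_{e'}\leadsto x_{e''}$.
\end{proposition}
\begin{proof}
All points of $\E$ near $e$ have the same support. Write \eqref{eq:rep} on this face as $\dot z=F(z,\lambda)$, with the origin at $x_e$. Choose $K$ such that $J=F_z+F_\lambda K$, evaluated at $e$, has no eigenvalue on the imaginary axis. The price $\lambda_e+Kz+r$ gives
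\begin{equation*}
\dot z=Jz+R(z,r),\qquad R(0,0)=0,\quad R_z(0,0)=0 .
\end{equation*}
The points $e',e''$ correspond to rest points $z',z''$ for small constant values $r',r''$.

Let $r(\tau)=r'$ for $\tau<0$ and $r(\tau)=r''$ for $\tau\ge0$. Let $\mathcal{G}$ be the exponentially decaying Green function of $\frac{d}{d\tau}-J$ on $\real$. If $e',e''$ are close enough to $e$, the map $z\mapsto\mathcal{G}*R(z,r)$ is a $\frac12$-contraction of a small ball of bounded continuous functions that contains $z'$ and $z''$. Its fixed point $z(\tau)$ solves \eqref{eq:rep} with a positive price $\lambda(\tau)$. Since $z''=\mathcal{G}*R(z'',r'')$,
\begin{equation*}
\limsup_{\tau\to\infty}\norm{z(\tau)-z''}\le\tfrac12\limsup_{\tau\to\infty}\norm{z(\tau)-z''}.
\end{equation*}
So $z(\tau)\to z''$ as $\tau\to\infty$. In the same way, $(z(\tau),\lambda(\tau))\to e'$ as $\tau\to-\infty$.

It remains to get onto this orbit. Let $K'$ stabilize the linearization at $e'$, and drive a second solution $\hat z$ by the price $\lambda(\tau)+K'(\hat z-z(\tau))$. Fix $T$ so large that the orbit is close to $e'$ for $\tau\le-T$. On this half-line a small error $|\hat z-z|$ does not increase in an adapted norm, and the price stays positive. Start with $\hat z(-T_1)=z'$. Then
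\begin{equation*}
|\hat z(-T)-z(-T)|\le|z'-z(-T_1)|\to0\quad(T_1\to\infty).
\end{equation*}
Proposition~\ref{prop:basic} gives $z'\leadsto z(-T)\leadsto z''$.
\end{proof}

\subsection{Changing the Support}
\begin{proposition}\label{prop:pivot}
Let $e\in\E$ have $\lambda_e>0$, exactly one tie $j$, and the properties in (R2). Then $x_{e'}\leadsto x_{e''}$ for all $e',e''\in\E$ close enough to $e$.
\end{proposition}
\begin{proof}
Put $q=x_j$, and let $z$ now collect all other non-reference coordinates. Then \eqref{eq:rep} reads
\begin{equation*}
\dot z=F(z,q,\lambda),\qquad\dot q=q\,g_j(z,q,\lambda).
\end{equation*}
At $e$, some $F_z+F_\lambda K$ is Hurwitz, and the derivative of $(F,g_j)$ in $(z,\lambda)$ is onto. Hence there is an affine map $r(z,\lambda)\in\real^{M-1}$, vanishing at $e$, such that $(F,q,g_j,r)$ are local coordinates at $e$. Let $(\bar z,q,\bar\lambda)$ be the point with coordinates $(0,q,\sigma,r)$. Both $\bar z$ and $\bar\lambda$ are smooth in $(q,\sigma,r)$.

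For constants $\sigma\ne0$ and $r$, consider the feedback
\begin{equation*}
\kappa(x)=\bar\lambda(q,\sigma,r)+K\tilde z,\qquad \tilde z=z-\bar z(q,\sigma,r).
\end{equation*}
It is designed to hold the growth rate of $q$ near $\sigma$, however small $q$ is. We work in the region where $|\tilde z|$, $q$, $|\sigma|$ and $\norm r$ are at most $\varrho$, with $|\cdot|$ an adapted norm. For small $\varrho$, the feedback is positive there. Replacing it by a rational polynomial within distance $\eta$ only changes the constant in \eqref{eq:pert}. In this region,
\begin{equation*}
\dot{\tilde z}=\big((F_z+F_\lambda K)(e)+O(\varrho)\big)\tilde z-\bar z_q\dot q+O(\eta),
\end{equation*}
and $g_j=\sigma+O(|\tilde z|)$. So there are $c,C>0$ such that, for all small $\varrho$,
\begin{align}
|\dot q/q-\sigma|&\le C(|\tilde z|+\eta),\label{eq:q}\\
\tfrac{d}{d\tau}|\tilde z|&\le-c|\tilde z|+C(q|\sigma|+\eta).\label{eq:z}
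\end{align}

Let $\eta\le\varrho|\sigma|$ and $|\tilde z(0)|\le\varrho/2$. As long as the path is in the region, \eqref{eq:z} gives
\begin{equation}\label{eq:z2}
|\tilde z(\tau)|\le\tfrac\varrho2e^{-c\tau}+\tfrac{2C}{c}\varrho|\sigma| .
\end{equation}
Fix $\varrho$ so small that the right side is less than $\varrho$, and that integrating \eqref{eq:q} yields
\begin{equation}\label{eq:q2}
\big|\log(q(\tau)/q(0))-\sigma\tau\big|\le\tfrac12(1+|\sigma|\tau).
\end{equation}
Then the path can leave the region only through $q=\varrho$. Choose an open neighborhood $U$ of $x_e$ on which $q<\varrho/2$ and $|\tilde z|\le\varrho/2$ for all sufficiently small $(\sigma,r)$.

\emph{Removing the action.} Let $\sigma<0$. By \eqref{eq:q2}, a path starting in $U$ keeps $q<\varrho$, and $q$ decays exponentially. By \eqref{eq:z}, $|\tilde z|$ becomes $O(\eta)$, uniformly over $U$. A stage with a long fixed duration and a small $\eta$ therefore shows that
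\begin{equation}\label{eq:leave}
x\leadsto(\bar z(0,\sigma,r),0)\qquad\text{for all }x\in U .
\end{equation}
By closedness, \eqref{eq:leave} also holds for $\sigma=0$. In particular $x_{e'}\leadsto x_e$.

The point $e''$ has coordinates $(0,q'',\sigma'',r'')$ with $q''\ge0\ge\sigma''$ and $q''\sigma''=0$. If $q''=0$, then \eqref{eq:leave} finishes the proof.

\emph{Introducing the action.} Let $q''>0$, so that $\sigma''=0$. Take $r=r''$ and a small $\sigma>0$. Use the guard $\phi=q-q_1$, with $q_1$ rational and $|q_1-q''|\le\sigma$. The guard keeps $q<\varrho$. By \eqref{eq:q2}, the stage lasts at most $(1+2\dep x(0))/\sigma$. Also by \eqref{eq:q2}, the duration of a complete execution tends to infinity as $q(0)\to0$. So, if it starts close enough to $x_e$, \eqref{eq:z2} shows that it ends within $O(\sigma)$ of $(\bar z(q'',0,r''),q'')=x_{e''}$. Since $\sigma$ is arbitrary, $x_e\leadsto x_{e''}$.
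\end{proof}

\subsection{Tracing the Homotopy}
\begin{theorem}\label{thm:reach}
Let the game be regular, and let $s_0>0$ be small enough. Then there is $e_*\in\Sigma_0$ such that, for every neighborhood $U$ of $x_*(s_0)$, some plan carries all of $\X$ into $U$.
\end{theorem}
\begin{proof}
Let $\mathcal{K}$ be the connected set of Proposition~\ref{prop:floor}.3. It contains $(x^0,\Lambda\one,\Lambda)$ and, for small $s_0$, a point $(e_*(s_0),s_0)$. All prices on $\mathcal{K}$ are positive. Every ball in a connected metric space with more than one point is uncountable. So the good points are dense in $\mathcal{K}$, by (R3).

Let $\mathcal{R}$ be the closure in $\mathcal{K}$ of the set of good points $e$ with $x^0\leadsto x_e$. It contains $(x^0,\Lambda\one,\Lambda)$, which has no tie and has $d=0$. By (R1) and (R2), Proposition~\ref{prop:face} or~\ref{prop:pivot} applies in an open neighborhood of any given point of $\mathcal{R}$. This neighborhood contains a good point that is reached from $x^0$, and hence all its good points are reached. By density, $\mathcal{R}$ is open in $\mathcal{K}$. Thus $\mathcal{R}=\mathcal{K}$, and closedness gives $x^0\leadsto x_*(s_0)$.

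It remains to carry $\X$ into a given neighborhood of $x^0$. Use the constant price $\Lambda\one$ and the guard $\inn{x^0}{x}-N+\theta$, with a small rational $\theta>0$ and $\eta<\min(\theta,1)/4$. By Proposition~\ref{prop:floor}.1, the score of each player's dominant coordinate gains on that player's other scores at rate at least $1/2$. So the stage ends within time $C(1+\dep x(0))$, at distance $O(\theta)$ from $x^0$.
\end{proof}

\section{Bound for the Action Estimate via Cumulants}
The following estimate holds whichever programs are run, and it does not need regularity.

\begin{theorem}\label{thm:est}
Under Assumptions~\ref{as:game}--\ref{as:step}, almost surely there is an absolutely continuous path $y(\tau)$ such that, with $x=\Phi(y)$,
\begin{equation*}
\norm{\dot y-\pi(x,\bar\lambda_n)}+\norm{\hat x_n-x}+\norm{X_t-x}=O(\eps_n^2),
\end{equation*}
uniformly over the times $\tau$ and rounds $t$ of frame $n$. The frame has length $O(\eps_n^{3L})$.
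\end{theorem}
\begin{proof}
Since $\tau_t=O(t)$, we have $\gamma_t=O(\tau_t^{-p})=o(h)$. This gives the length of the frame.

Let $W(\tau)$ be the integral of the noise, which equals $(\xi_{t+1},\zeta_{t+1})$ on $[\tau_t,\tau_{t+1})$. The squared steps of the rounds that meet an interval $[m,m+2]$, $m\in\mathbb{N}$, sum to $O(m^{-p})$. By the maximal Azuma--Hoeffding inequality, the oscillation of $W$ on this interval exceeds $m^{-p/3}$ with probability at most $C\exp(-cm^{p/3})$. By the Borel--Cantelli lemma, almost surely $W$ oscillates by $O(\beta)$ on unit intervals near $\tau$, where
\begin{equation*}
\beta=(1+\tau)^{-p/3}=\eps(\tau)^{3L^2}.
\end{equation*}

Let $Y(\tau)$ interpolate $Y_t$ linearly. Let $W_\xi$ be the first component of $W$, and let $\overline W_\xi$ be its linear interpolation between integer times. Put $y=Y-W_\xi+\overline W_\xi$. Prices are $O(1/\eps)$, so in round $t$
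\begin{equation}\label{eq:ode}
y-Y_t=O(\beta),\qquad\dot y=\pi(\Phi(y),\lambda_t)+O(\beta).
\end{equation}
During a frame, $y$ moves by $O(h/\eps_n)$, and $\lambda_t-\bar\lambda_n=O(\delta)$. It remains to bound the estimation error.

Fix a frame and write $\eps=\eps_n$. Let $\partial_F$ denote differentiation along a vector field $F$. As a function of the scores, the load is $\partial_a\psi^*$. In slot $j$ the unperturbed vector field is
\begin{equation*}
F_j=F_0-j\delta a,\qquad F_0(y)=\pi(\Phi(y),\bar\lambda_n).
\end{equation*}
Its Lipschitz constant is $O(1)$. By \eqref{eq:ode} and the bound on $W$, the number $Z_{j,l}$ is within $O(\beta/h)$ of the window average of the load along the exact flow of $F_j$, started at the beginning of the slot.

The $r$-th time derivative of the load along this flow is $\partial_{F_j}^r\partial_a\psi^*$. All derivatives of $\Phi$ and $v\circ\Phi$ are bounded, so the gradient of this function is $O(\eps^{-r})$. The $r$-th difference of the window averages is $h^r$ times an average of the $r$-th derivative. Hence
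\begin{multline*}
h^{-r}\sum_{l=0}^r(-1)^{r-l}\binom rlZ_{j,l}=\partial_{F_j}^r\partial_a\psi^*(y(T_n))\\
+O\big(h\eps^{-r-1}+\beta h^{-r-1}\big).
\end{multline*}

The main term is a polynomial in $j$ of degree at most $r$. Its coefficient of $j^r$ is $(-\delta)^r\partial_a^{r+1}\psi^*(y(T_n))$, which does not involve the game. Taking the $r$-th difference in $j$, as in \eqref{eq:cum}, removes all other coefficients. For $r\le L-2$ this gives
\begin{multline*}
\hat c_{r+1}-\partial_a^{r+1}\psi^*(y(T_n))\\
=O\big(\eps^{3L-3r-1}+\eps^{3L^2-3L(r+1)-2r}\big)=O(\eps^2).
\end{multline*}
Finally, $\psi^*(y+\theta a)-\psi^*(y)=\log\mathbb{E}e^{\theta\inn aV}$ for $V$ drawn from $\Phi(y)$. So $\partial_a^{r+1}\psi^*$ is the $(r+1)$-th cumulant, and $\hat x_{n+1}=x(T_n)+O(\eps_n^2)$. The claim follows, because $x$ moves by $O(\eps_n^2)$ over two frames and $\eps_{n+1}/\eps_n\to1$.
\end{proof}

\section{Convergence Analysis}
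From now on we fix a realization of the noise for which Theorem~\ref{thm:est} holds. We first show that a lock finishes the job with finitely many rational parameters. The slowly falling floor $s(\tau)$ leaves room for corrections in both directions, even if the limiting prices are zero.

\begin{proposition}\label{prop:lock}
Let the game be regular, let $e_*\in\Sigma_0$, and let $s_0>0$ be a sufficiently small rational. Then there are a lock, a neighborhood $U$ of $x_*(s_0)$, and $C_1>0$ with the following property. If the lock begins at a sufficiently late time $T'$ with $x(T')\in U$, then, as long as it runs,
\begin{equation*}
\norm{(\hat x_n,\bar\lambda_n)-e_*}\le C_1s(T_n).
\end{equation*}
\end{proposition}
\begin{proof}
Take $P$ as in (R4). All derivatives below are taken at $e_*$, along the affine hull of $\X$. Choose a rational $K$ such that $J=f_x+f_\lambda K$ is Hurwitz. With $\lambda=Kx+\vartheta$, consider the system
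\begin{equation}\label{eq:loop}
\dot x=f(x,\lambda),\qquad\dot\vartheta=E\rho(x,\lambda,s).
\end{equation}
By (R4), the Schur complement
\begin{equation*}
\Gamma=\rho_\lambda-(\rho_x+\rho_\lambda K)J^{-1}f_\lambda
\end{equation*}
is invertible. For $E=-\iota\Gamma^{-1}$ with $\iota\downarrow0$, the linearization of \eqref{eq:loop} has $M$ eigenvalues $-\iota+o(\iota)$, and the others tend to those of $J$. So it is Hurwitz for some rational $E$.

For small constant $s$, the curve \eqref{eq:curve} gives a rest point $\chi(s)$ of \eqref{eq:loop}. Interpolate $\vartheta_n$ linearly, and put $\mathcal{V}=|(x,\vartheta)-\chi(s(\tau))|$ in an adapted norm. Since $\lambda_*(s)\ge s\one$, there is $\theta\in(0,1)$ such that $\mathcal{V}\le\theta s$ implies $Kx+\vartheta\ge(s/2)\one$. We have $s(\tau)\ge\eps(\tau)$, while the estimation error is $O(\eps^2)$. So, at late times and as long as $\mathcal{V}\le\theta s$, the proposals are not changed by the projection. By Theorem~\ref{thm:est}, \eqref{eq:loop} then holds up to $O(\eps^2)$. For small $s_0$ this yields
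\begin{equation*}
\dot{\mathcal{V}}\le-c\mathcal{V}+C|\dot s|+O(\eps^2).
\end{equation*}

Choose a rational $\nu>0$ with $(C+1)\nu\le c\theta/4$. At late times $|\dot s|\le\nu s$. Hence $\mathcal{V}-\theta s$ decreases whenever $\theta s/2\le\mathcal{V}\le\theta s$, and the inequality $\mathcal{V}<\theta s$ is preserved. It holds at a late time $T'$ if $U$ is small and the initial $\vartheta$ is close to $\lambda_*(s_0)-Kx_*(s_0)$. The claim follows from $\chi(s)-\chi(0)=O(s)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:game}--\ref{as:step} hold, and run MAPP from any $Y_0$. Almost surely:
\begin{enumerate}
\item If only finitely many programs are aborted, then there is $(x_*,\lambda_*)\in\SOL$ such that
\begin{equation}\label{eq:rate}
\norm{X_t-x_*}+\norm{\lambda_t-\lambda_*}=O(\tau_t^{-\alpha}).
\end{equation}
\item If the game is regular, then only finitely many programs are aborted.
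\end{enumerate}
Consequently, for all $\omega$ outside a null set that depends only on $(u,A,b)$, MAPP converges almost surely in the game $u^\omega$ to a variational generalized Nash equilibrium and its multiplier. The limit and the constant in \eqref{eq:rate} may be random.
\end{theorem}
\begin{proof}
Suppose that some program is never aborted. By \eqref{eq:test}, $(\hat x_n,\bar\lambda_n)$ converges at rate $O(\eps_n)$ to a pair $(x_*,\lambda_*)$ with $\min(\lambda_*,b-Ax_*)=0$. Theorem~\ref{thm:est} then gives \eqref{eq:rate} and $\dot y\to\pi(x_*,\lambda_*)$. If two coordinates $k,l$ of one player satisfy $\pi_k>\pi_l$ at the limit, then $y_k-y_l\to\infty$, and so $x_{*,l}=0$. Thus $(x_*,\lambda_*)\in\E$, which proves item 1.

Now let the game be regular. Since $\Sigma_0$ is finite, we can fix a rational $s_0$ that is small enough for Theorem~\ref{thm:reach}, and for Proposition~\ref{prop:lock} at every point of $\Sigma_0$. Take $e_*$ from the theorem, and the lock, $U$ and $C_1$ from the proposition. Take a plan that carries $\X$ into $U$, with tolerance $\eta$. Together with an integer $C_0\ge4C_1(1+\norm A)$, these data form a program.

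Suppose that this program is started at a sufficiently late time $T$. Its feedbacks are bounded and Lipschitz, and its guards are affine. By Theorem~\ref{thm:est}, the path $x$ is therefore an $\eta$-execution of the plan, which is complete when the plan ends. Since $\dot y=O(\tau^\alpha)$, we have $\dep x(T)=O(T^{1+\alpha})$. So the plan ends at a time $T'=O(T^{1+\alpha})$, before the deadline, with $x(T')\in U$.

For $\tau\ge(T+2)^2$ we have $\tau-T'\ge\tau/2$, and hence $s(\tau)\le2\eps(\tau)$. By Proposition~\ref{prop:lock},
\begin{equation*}
\norm{(\hat x_n,\bar\lambda_n)-e_*}\le2C_1\eps_n
\end{equation*}
after the deadline. Since $e_*\in\SOL$, the test \eqref{eq:test} never fails.

If infinitely many programs were aborted, this program would be started, and aborted, at arbitrarily late times. This contradiction proves item 2. The last assertion follows from Proposition~\ref{prop:generic}.
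\end{proof}

\begin{corollary}\label{cor:finite}
Fix the numbers of players and actions, and let Assumptions~\ref{as:con} and~\ref{as:step} hold. For almost every finite game, MAPP satisfies \eqref{eq:rate} almost surely, with a limit in $\SOL$. If $M=1$ and $b>\max_{x\in\X}\inn ax$, then $\lambda_t\to0$ and $X_t$ converges to a Nash equilibrium of the original unconstrained game.
\end{corollary}
\begin{proof}
For each $\Lambda$, conditions (R1)--(R4) are semialgebraic in the payoff tables. (A semialgebraic set is countable exactly when all its points are isolated.) So the set $\mathcal{N}$ of irregular finite games is measurable. The map $u\mapsto u^\omega$ is a translation of the space of finite games. By Proposition~\ref{prop:generic} and Fubini's theorem, some translate of $\mathcal{N}$ is null, and hence so is $\mathcal{N}$. If the constraint is never tight, then $\lambda_*=0$.
\end{proof}

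The restriction to almost every game is necessary for any price rule. Our example is a variant of Jordan's game \cite{Jordan}.

\begin{proposition}\label{prop:counter}
There is a three-player game with $M=1$ that satisfies Assumptions~\ref{as:game} and~\ref{as:con} and has the following property. Without noise, for almost every $Y_0$, no sequences of prices and step sizes make $X_t$ converge to a generalized Nash equilibrium.
\end{proposition}
\begin{proof}
Let $x^{(i)}=(q_i,1-q_i)$, with indices modulo $3$. The load is $\sum_ia_iq_i$ with $(a_1,a_2,a_3)=(1,2,4)$, and $b=8$. Put $n_i=4/a_i$ and
\begin{equation*}
u_i=-a_iq_i\varphi_{i+1}(q_{i+1}),\quad\varphi_i(q)=\frac{q^{n_i}-(1-q)^{n_i}}{q^{n_i}+(1-q)^{n_i}} .
\end{equation*}
The constraint is never tight. At an equilibrium, $q_{i+1}>\frac12$ would force $q_i=0$, then $q_{i-1}=1$, and then $q_{i+1}=0$. The case $q_{i+1}<\frac12$ is symmetric. So the only equilibrium is $q=(\frac12,\frac12,\frac12)$.

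In the variables $\sigma_i=a_i^{-1}\log\frac{q_i}{1-q_i}$, the update \eqref{eq:agents} is
\begin{equation*}
\sigma_i\leftarrow\sigma_i-\gamma_t\big(\tanh(2\sigma_{i+1})+\lambda_t\big).
\end{equation*}
So $\sigma_i-\sigma_{i+1}$ changes by $\gamma_t(\tanh2\sigma_{i+2}-\tanh2\sigma_{i+1})$, whatever the price. Choose $i$ such that $\sigma_i$ and $\sigma_{i+1}$ are the two extreme values. Then $\sigma_{i+2}$ lies between them, so $|\sigma_i-\sigma_{i+1}|$ does not decrease. Hence $\max_i\sigma_i-\min_i\sigma_i$ never decreases, and $\sigma\to0$ is impossible unless the three initial values agree.
\end{proof}

\begin{remark}
In this example the unpriced linearization has the eigenvalues $-2$ and $1\pm\mathrm{i}\sqrt3$. So every small perturbation $u^\omega$ also has a unique equilibrium, which is unstable for the unpriced replicator equation. For almost all of these games, MAPP converges to it with a toll that tends to zero.
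\end{remark}

\begin{remark}
The steps $\gamma_t=1/(t+1)$ of \cite{TB} are admissible. So are the steps $\gamma_t=(t+1)^{-1/2}$, for which \eqref{eq:rate} is $O(t^{-1/(36L^2)})$. Assumption~\ref{as:step} covers finite games in which the players sample pure actions and observe their payoff vectors against the sampled opponents. It also covers a coordinator who receives one bit per round, obtained by unbiased random rounding of the load.
\end{remark}

\section{Discussions and Outlooks}
For exponential-weights learners, a coordinator who knows the constraints and step sizes can reach a generalized Nash equilibrium of a generic smooth concave game through resource prices alone. Monotonicity and variational stability are what make a simple price update work, but the semi-decentralized architecture does not need them.

Theorem~\ref{thm:est} also bears on privacy, a usual motive for aggregate feedback. Under our assumptions, a coordinator who may vary the price slightly recovers each agent's action from the total load, with vanishing error.

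The main open question is quantitative. The search over programs gives no useful bound on the transient, and we have not optimized the exponent $\alpha$. A coordinator that identifies the game locally while tracing the homotopy might be much faster. It also remains open whether the result extends to other mirror maps, to unknown individual step sizes, and to routes that respect the capacities in every round.

\end{document}
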